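# The Sample Complexity of Stable Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An $\alpha$-stable graphical ($\alpha$-SG) model is a linear Bayesian network with independent $\alpha$-stable noise. We determine how many samples are needed to learn one. A network on $d$ variables has about $d^2/2$ parameters, and in the Gaussian case $\Theta(d^2/\epsilon^2)$ samples are needed to learn it within Hellinger distance $\epsilon$. We prove that for $0<\alpha<2$ the answer is $\Theta(d^{1+\alpha/2}/\epsilon^2)$. We also find the optimal rate in total variation, which changes form at $\alpha=1$. A polynomial-time algorithm attains both rates, with no assumption on sparsity, edge weights, dispersions or conditioning. The bounds match up to constants when the skews are bounded away from $\pm1$, and otherwise one term acquires a logarithm. Finally, we show that $d+\kappa^{-\alpha}$ samples, up to logarithmic factors, are necessary and sufficient to recover the graph exactly, again in polynomial time. Here $\kappa$ is the smallest normalized coefficient of the network.

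## 1. Introduction

Stable distributions are the limits of normalized sums of independent, identically distributed random variables, which makes them a natural model for heavy-tailed noise. Misra and Kuruoglu (2014) introduced Bayesian networks with stable noise, together with a model selection score based on dispersions and a local search for optimizing it. In their simulations, the search kept its accuracy as $\alpha$ decreased, while least squares deteriorated. Their work gives no guarantee for finite samples or for the search. It leaves open how much data these models require, whether an efficient algorithm can manage with that amount, and whether heavy tails make the problem harder or easier.

In this paper we answer these questions. The table gives the order of the number of samples that is necessary and sufficient to learn the distribution to a small accuracy $\epsilon$, for skews bounded away from $\pm1$.

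| | Hellinger distance | Total variation |
|---|---|---|
| $0<\alpha<1$ | $d^{1+\alpha/2}/\epsilon^2$ | $d^{1+\alpha/2}/\epsilon+d/\epsilon^2$ |
| $\alpha=1$ | $d^{3/2}/\epsilon^2$ | $d^{3/2}\log(1/\epsilon)/\epsilon+d/\epsilon^2$ |
| $1<\alpha<2$ | $d^{1+\alpha/2}/\epsilon^2$ | $d^{1+\alpha/2}/\epsilon^{\alpha}+d/\epsilon^2$ |

For Gaussian models the corresponding number is $d^2/\epsilon^2$ (Devroye et al., 2020), as a count of parameters predicts. Heavy tails therefore save a power of the dimension. The reason is that a sample in which one noise variable is very large displays a whole column of the mixing matrix. Such a sample measures $d$ parameters at once, but its contribution to either distance is limited by its probability.

Several lines of earlier work are close to ours. Shimizu et al. (2006) showed that linear non-Gaussian networks are identifiable through independent component analysis (ICA). Oh et al. (2025) found the optimal sample size for sparse networks with sub-Gaussian noise. Auddy and Yuan (2023) obtained optimal rates for ICA with more than eight moments, and showed that low-degree algorithms then need about $d^2$ samples. The heavy-tailed ICA algorithm of Anderson et al. (2015) needs a finite moment of order above one, unless the mixing matrix is orthogonal, and its bounds depend on the condition number. Engelke et al. (2024) and Brück et al. (2026) learn graphs attached to Lévy measures, which is a different problem.

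It is well known that extreme observations reveal mixing directions and causal relations (Kidmose, 2001; Gnecco et al., 2021). So is the rate $n^{-1/\alpha}$ for individual coefficients in fixed dimension (Davis et al., 1992), which Routh (2026) obtains for ratios of extremes in nonnegative causal models. To our knowledge, the optimal dependence on $d$ has not been found before, for either the distribution or the graph of a general $\alpha$-SG model.

Section 2.1 fixes notation and Section 2.2 states the two theorems. Section 2.3 bounds the distance between nearby models. Section 2.4 presents the algorithms for parameter and structure learning. Section 3 proves the lower bounds. Two univariate lemmas are proved in Appendix A.

## 2. Methods

### 2.1 Background

Fix $\alpha\in(0,2)$ and let $d\ge2$. The stable law $S_\alpha(\beta,\gamma,\mu)$, with skew $\beta$, dispersion $\gamma$ and location $\mu$, has characteristic function
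$$\phi(q)=\exp\big(i\mu q-\gamma|q|^\alpha[1-i\beta\,\mathrm{sign}(q)\,r(q)]\big),$$
where $r(q)=\tan(\pi\alpha/2)$ for $\alpha\ne1$ and $r(q)=-\frac2\pi\log|q|$ for $\alpha=1$.

**Definition 1** (Misra and Kuruoglu, 2014). A random vector $X\in\mathbb R^d$ is an *$\alpha$-SG model* on a directed acyclic graph if the variables $X_j-\sum_{k\in Pa(j)}w_{jk}X_k$ are independent, with laws $S_\alpha(\beta_j,\gamma_j,\mu_j)$.

The edges of the model are the pairs with $w_{jk}\neq0$. Put $W_{jj}=\gamma_j^{-1/\alpha}$, $W_{jk}=-w_{jk}\gamma_j^{-1/\alpha}$ and $A=W^{-1}$. Then
$$X=AZ+x_0,\qquad Z_j\sim S_\alpha(\beta_j,1,0)\ \text{independent}.\tag{1}$$
Let $\mathcal L(b)$ be the class of all laws (1) with $A$ invertible and $\max_j|\beta_j|\le b$. Every $\alpha$-SG model belongs to $\mathcal L(1)$.

We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ and $\mathrm{TV}(P,Q)=\frac12\int|dP-dQ|$, and use the same symbols for random vectors. Recall that $H^2/2\le\mathrm{TV}\le H$, and that $H^2$ is convex and subadditive over products. The norm $\|\cdot\|$ is Euclidean, $\|\cdot\|_F$ is the Frobenius norm, and $z^{-j}$ is $z$ with coordinate $j$ deleted.

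Positive constants $c,C$ depend only on $\alpha$, and also on $b$ in statements that assume $b<1$. Running time counts real arithmetic operations and evaluations of elementary functions, for fixed $\alpha$.

The following tail bounds are standard (Zolotarev, 1986). They hold for all $s>0$, uniformly in the skews:
$$\Pr(|Z_j|>s)\le Cs^{-\alpha},\qquad \mathbb E\min(Z_j^2,s^2)\le Cs^{2-\alpha},\qquad \Pr(\|Z\|>s)\le Cds^{-\alpha}.\tag{2}$$
The last two follow from the first, without using independence. When $\beta=0$, the density lies between constant multiples of $(1+|x|)^{-1-\alpha}$.

**Lemma 1.** *Let $f$ be the density of $\zeta\sim S_\alpha(\beta,1,0)$, and let $\psi=f'/f$ on $\{f>0\}$. Then $\sqrt f$ lies in the Sobolev space $W^{1,2}$. Uniformly in $\beta\in[-1,1]$,*
$$\mathbb E(1+\zeta^2)\psi(\zeta)^2\le C,\qquad H^2(\zeta+s,\zeta)\le Cs^2 .$$

We also use three inequalities of Tropp (2012).

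- Let $M$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most 1. If $u\ge6\lambda_{\max}(\mathbb EM)$, then $\Pr(\lambda_{\max}(M)\ge u)\le d2^{-u}$.
- For the same $M$ and $\nu=\lambda_{\min}(\mathbb EM)$, we have $\Pr(\lambda_{\min}(M)\le\nu/2)\le de^{-\nu/8}$.
- Suppose all rows and columns of a $d\times n$ matrix have length at most $\sigma$. If its entries receive independent random signs, its spectral norm exceeds $u\sigma$ with probability at most $(d+n)e^{-u^2/2}$.

We call the first two, and their scalar cases, the Chernoff bounds.

### 2.2 Learning $\alpha$-SG Models

For $\lambda>0$ define
$$\omega(\lambda)=\int_0^1\min(1,\lambda u^{-\alpha})\,du .$$
For $\lambda\le1$ this has order $\lambda$ if $\alpha<1$, order $\lambda\log(e/\lambda)$ if $\alpha=1$, and order $\lambda^{1/\alpha}$ if $\alpha>1$. In all three cases, $\max(\lambda,\lambda^{1/\alpha})\le\omega(\lambda)\le C\sqrt\lambda$.

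**Theorem 1.** *Let $\lambda=d^{1+\alpha/2}/n$.*

*(a) Let $b<1$. There is a polynomial-time algorithm that, given $\alpha$, $b$ and $n$ independent samples from any $P\in\mathcal L(b)$, returns $\hat P\in\mathcal L(b)$ such that, with probability at least $0.9$,*
$$H^2(\hat P,P)\le C\lambda,\qquad \mathrm{TV}(\hat P,P)\le C\big(\omega(\lambda)+\sqrt{d/n}\big).$$

*(b) For $b=1$, the same holds with the bounds $C(\lambda+d\log n/n)$ and $C(\omega(\lambda)+\sqrt{d\log n/n})$.*

*(c) For every estimator $\hat P$, each of the inequalities*
$$H^2(\hat P,P)\ge c\min(1,\lambda),\qquad \mathrm{TV}(\hat P,P)\ge c\min\big(1,\omega(\lambda)+\sqrt{d/n}\big)$$
*holds with probability above $1/3$ for some $\alpha$-SG model $P$ with zero skews.*

Thus the Hellinger rate is sharp even for totally skewed noise, provided $\log n\le d^{\alpha/2}$. The output $\hat P$ need not be acyclic. We show in Section 2.4.2 that it can be made an $\alpha$-SG model once a causal order is available.

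Recovering the graph requires a lower bound on the coefficients. We use one that does not depend on the units of the variables.

**Definition 2.** The *strength* of an $\alpha$-SG model is $\min\{|W_{ij}|/\|We_j\|:W_{ij}\ne0\}$.

**Theorem 2.** *Let $0<\kappa\le1/2$. There is a polynomial-time algorithm that, given $\kappa$ and*
$$C(d+\kappa^{-\alpha})\log^{26}(d+\kappa^{-\alpha})$$
*samples from any $\alpha$-SG model of strength at least $\kappa$, returns its directed graph with probability at least $0.9$. Every method with this guarantee needs at least $c(d/\log d+\kappa^{-\alpha})$ samples.*

For example, suppose the dispersions and the absolute edge weights lie between fixed positive constants. The strength is then at least of order $d^{-1/2}$. Nearly $d$ samples suffice, however dense the graph is and however badly conditioned $A$ is.

### 2.3 Distances Between Nearby Models

We first find how accurately $A$ must be estimated. Fix a smooth odd function $\tau$ with $\tau(x)=x$ on $[-1,1]$, $|\tau|\le2$ and $0\le\tau'\le1$. Put
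$$\tau_s(x)=s\tau(x/s),\qquad T=d^{1/\alpha},\qquad m_j=\mathbb E\tau_T(Z_j),\qquad \bar Z=Z-m .$$
By (2), $m_j^2\le CT^{2-\alpha}$ and $\|m\|\le CT$.

**Lemma 2.** *Let $0<\lambda\le c$, and let $F$ be a matrix with $d^{1-\alpha/2}\|F\|_F^\alpha\le\lambda$. For arbitrary skews,*
$$H^2\big((I+F)\bar Z,\bar Z\big)\le C\lambda,\qquad \mathrm{TV}\big((I+F)\bar Z,\bar Z\big)\le C\omega(\lambda).$$

**Proof.** Let $S=(d/\lambda)^{1/\alpha}$, $L=\log(I+F)$ and $\varphi=\|L\|_F$. Since $\|F\|_F\le\sqrt d/S\le\lambda^{1/\alpha}$ is small, we have $\varphi\le2\sqrt d/S$. Hence
$$\varphi^2S^{2-\alpha}\le4\lambda,\qquad \varphi^2T^{2-\alpha}\le4\lambda^{2/\alpha}.\tag{3}$$

Let $h_j(z)=\tau_S(z_j)-m_j$, and let $\Phi_t$ be the flow of the vector field $v=Lh$. If $\|z\|\le S/4$, the path $m+e^{tL}(z-m)$, $0\le t\le1$, stays in $[-S,S]^d$ and therefore equals $\Phi_t(z)$. By (2), $\Phi_1(Z)=m+(I+F)\bar Z$ outside an event of probability $C\lambda$. It suffices to compare $\Phi_1(Z)$ with $Z$.

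For $p=1,2$, the maps $U_tg=(g\circ\Phi_t)(\det D\Phi_t)^{1/p}$ form a group of isometries of $L^p(\mathbb R^d)$. Thus, for $g\in W^{1,p}$,
$$\|U_{-1}g-g\|_p\le\|v\cdot\nabla g+p^{-1}g\operatorname{div}v\|_p .$$
Take for $g$ the $p$-th root of the density of $Z$. With $\psi_i$ the score of $Z_i$, we obtain
$$\mathrm{TV}(\Phi_1(Z),Z)\le\mathbb E|\Psi|,\qquad H^2(\Phi_1(Z),Z)\le\mathbb E\Psi^2,$$
where
$$\Psi=\sum_jL_{jj}(h_j\psi_j+h_j')+\psi^TL^\circ h$$
and $L^\circ$ is the off-diagonal part of $L$.

Integration by parts gives $\mathbb E\psi_j=0$ and $\mathbb Eh_j\psi_j=-\mathbb Eh_j'$. So the first sum has independent centered terms. By Lemma 1 and (3), its second moment is at most $C\varphi^2T^{2-\alpha}\le C\lambda^{2/\alpha}$. For the second term, independence gives
$$\begin{aligned}\mathbb E(\psi^TL^\circ h)^2&=\sum_i\mathbb E\psi_i^2\;\mathbb E(L^\circ h)_i^2+\sum_{i\ne j}L_{ij}L_{ji}\,\mathbb Eh_i'\,\mathbb Eh_j'\\&\le C\varphi^2\big(1+\max_j\operatorname{Var}h_j\big)+C\|L^\circ\mathbb Eh\|^2.\end{aligned}\tag{4}$$

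Split $h=h^0+h^1$, where $h^0_j=\tau_T(z_j)-m_j$ is centered and $h^1_j=\tau_S(z_j)-\tau_T(z_j)$ vanishes for $|z_j|\le T$. By (2),
$$\sum_j\|L^\circ e_j\|\,\mathbb E|h^1_j|\le\frac{Cd}{S}\Big(T^{1-\alpha}+\int_T^Ss^{-\alpha}ds\Big)=C\omega(\lambda).\tag{5}$$
By (3) and (5), the right side of (4) is at most $C(\lambda+\omega(\lambda)^2)\le C\lambda$. This proves the Hellinger bound.

For total variation, apply (4) to $h^0$ to get $\mathbb E|\psi^TL^\circ h^0|\le C\lambda^{1/\alpha}$. The variable $\psi^TL^\circ e_j$ is independent of $Z_j$ and has second moment at most $C\|L^\circ e_j\|^2$. So (5) gives $\mathbb E|\psi^TL^\circ h^1|\le C\omega(\lambda)$. ∎

Theorem 1 thus calls for a relative error $F$ of Frobenius norm $Cdn^{-1/\alpha}$, that is, $n^{-1/\alpha}$ per entry.

### 2.4 The `Anchor` Algorithm

Following Kuruoglu (2001) and Misra and Kuruoglu (2014), we symmetrize the data by taking differences of pairs of samples. After division by $2^{1/\alpha}$, a difference has the form $x_t=Az_t$, where $z_t$ has independent $S_\alpha(0,1,0)$ coordinates. A *batch* consists of $n$ such vectors.

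Throughout this section, $\ell=\log n$ and $n$ exceeds a large constant. "With high probability" means with probability at least $1-n^{-3}$.

`Anchor` selects $d$ samples that point along the columns of $A$. Its first step is the iterative outlier removal of Dunagan and Vempala (2004). We use the retained points to define a geometry, and we look for the columns among the removed points.

> **Algorithm 1** `Anchor`
>
> 1. Start with $\mathcal S=\{1,\dots,n\}$ and write $\Sigma=\sum_{t\in\mathcal S}x_tx_t^T$. While some $t\in\mathcal S$ violates $x_tx_t^T\preceq\ell^{-3}\Sigma$, remove it and update $\Sigma$. Let $\mathcal O$ be the set of removed points.
> 2. Define the distance between two vectors as the sine of their angle in the inner product $\Sigma^{-1}$. For $t\in\mathcal O$, let $r_t$ be the smallest radius of a ball around $x_t$ that contains at least $\ell^2$ points of $\mathcal O$.
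> 3. Scan $\mathcal O$ in increasing order of $r_t$, breaking ties by index. Keep a point if it is farther than $1/\ell$ from all points already kept. Stop when $d$ points are kept.
> 4. Return $\Sigma$ and the matrix $\hat A$ with these points as columns. If any step is undefined, report failure.

The algorithm is *equivariant*: replacing each $x_t$ by $Mx_t$, with $M$ invertible, replaces the output by $M\Sigma M^T$ and $M\hat A$. We may therefore analyze it on the vectors $\xi_t=p^{1/\alpha}z_t$, where $p=\ell^3/n$. By (2),
$$\Pr(|\xi_{jt}|>s)\le Cps^{-\alpha},\qquad\Pr(\|\xi_t\|>s)\le Cdps^{-\alpha}.$$

**Lemma 3.** *Let $n\ge d\ell^{22}$. There are constants $c_0,C_0$ such that, with high probability, Step 1 applied to the $\xi_t$ gives*
$$c\ell^3I\preceq\Sigma\preceq C\ell^3I,\qquad\{t:\|\xi_t\|>C_0\}\subseteq\mathcal O\subseteq\{t:\|\xi_t\|>c_0\}.$$

**Proof.** Let $\Sigma(r)=\sum_t\xi_t\xi_t^T\,\mathbf 1\{\|\xi_t\|\le r\}$. By symmetry its mean is diagonal, with entries at most $C\ell^3r^{2-\alpha}$. For fixed $r$ and large $n$, the entries are also at least $c\ell^3r^{2-\alpha}$, with $c$ independent of $r$. To see this, restrict to the event that $r/4\le|\xi_{jt}|\le r/2$ and $\|\xi_t^{-j}\|\le r/2$.

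For a small constant $c_0$, the lower Chernoff bound gives $\ell^{-3}\Sigma(c_0)\succeq cc_0^{2-\alpha}I\succeq c_0^2I$. By induction on the removals, no point of norm at most $c_0$ is ever removed. Hence $\Sigma\succeq\Sigma(c_0)$.

All the points have norm at most $n^{10/\alpha}$, except with probability $n^{-7}$. Applying the upper Chernoff bound at dyadic radii gives
$$\lambda_{\max}(\Sigma(r))\le C(\ell^3r^{2-\alpha}+\ell^2r^2)\qquad\text{for all }r\ge1 .$$
Let $r$ be the largest norm of a retained point. If $r\ge1$, the stopping rule gives
$$r^2\le\ell^{-3}\lambda_{\max}(\Sigma(r))\le C(r^{2-\alpha}+r^2/\ell).$$
Thus $r\le C_0$ and $\Sigma\preceq\Sigma(C_0)\preceq C\ell^3I$. ∎

Let $\|M\|_{(\alpha)}$ be the larger of the $l_\alpha\to l_\alpha$ operator norms of $M$ and $M^T$. It is submultiplicative, its $\min(\alpha,1)$-th power is subadditive, and it does not increase on passing to a submatrix. For $\alpha\le1$ it equals the largest $l_\alpha$ norm of a row or column. It dominates the spectral norm, by Schur's test for $\alpha\le1$ and by Riesz–Thorin interpolation for $\alpha>1$.

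**Lemma 4.** *Let $n\ge d\ell^{22}$ and $\delta=(d\ell^{18}/n)^{1/\alpha}$. With high probability, after its columns are reordered,*
$$\hat A=A(I+G)D,$$
*where $D$ is diagonal and invertible, $G$ has zero diagonal, and $\|G\|_{(\alpha)}\le\delta$. Consequently $R=(I+G)^{-1}$ satisfies $\|R-I\|_{(\alpha)}\le2\delta$.*

**Proof.** Let $\rho=(\ell^8dp)^{1/\alpha}$, so that $\rho\le\ell^{-5}$. By the scalar Chernoff bounds, the following events hold except with probability $e^{-c\ell^2}$.

1. For each $j$, at least $\ell^2$ samples have $|\xi_{jt}|>C_0$ and $\|\xi_t^{-j}\|\le\rho$. Their expected number is at least $c\ell^3$.
2. For each $j$, fewer than $\ell^2$ samples have $|\xi_{jt}|\ge\ell^{-2}$ and $\|\xi_t^{-j}\|>\rho$. Their expected number is at most $C\ell^{3+2\alpha-8}\le1$.
3. Each sample has fewer than $\ell^2$ coordinates of modulus above $\rho$, and its other coordinates form a vector of length at most $\ell\rho$. Here we use $\mathbb E\sum_j\min(1,\xi_{jt}^2/\rho^2)\le1$.

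By Lemma 3, the distance in Step 2 is within constant factors of the Euclidean sine. The samples in event 1 therefore belong to $\mathcal O$, lie within $C\rho$ of the $j$-th axis, and have $r_t\le C\rho$.

Conversely, let $t\in\mathcal O$ have $r_t\le C\rho$. By event 3, there is a $j$ with $|\xi_{jt}|\ge\|\xi_t\|/(2\ell)$. Every $s\in\mathcal O$ within distance $r_t$ of $t$ then has $|\xi_{js}|\ge c_0/(4\ell)\ge\ell^{-2}$. There are at least $\ell^2$ such points, so by event 2 one of them has $\|\xi_s^{-j}\|\le\rho$. Hence $t$ lies within $C'\rho$ of the $j$-th axis.

Different axes are at distance at least $c$. So Step 3 keeps exactly one point $t=t_j$ for each axis $j$, and for a constant $C_1\ge1$ this point satisfies
$$|\xi_{jt}|\ge c_0/2,\qquad\|\xi_t^{-j}\|\le C_1\rho|\xi_{jt}|.\tag{6}$$

It remains to bound $G$, although the selection depends on the data. Define a $d\times n$ matrix $\Gamma$ as follows. If sample $t$ satisfies (6) for some $j$, necessarily unique, column $t$ is $\xi_t/\xi_{jt}-e_j$. Otherwise it is zero. Then $G$ is a submatrix of $\Gamma$, up to column order. The columns of $\Gamma$ are independent. Given all the $|\xi_{it}|$, its nonzero entries have independent uniform signs.

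If $|\Gamma_{it}|>s$, then $|\xi_{it}|>c_0s/2$, and another coordinate of $\xi_t$ has modulus at least $c_0/2$. The number of such entries in a given row or column is therefore dominated by a sum of independent indicators with mean at most $C\ell^3dps^{-\alpha}\le(\rho/s)^\alpha$.

For $1\le k\le\lceil(2+1/\alpha)\log_2n\rceil$, put $s_k=2^{-k}C_1\rho$, and let $\Gamma_k$ contain the entries with modulus in $(s_k,2s_k]$. The remaining entries are at most $C_1\rho n^{-2-1/\alpha}$, so they form a matrix of $\|\cdot\|_{(\alpha)}$ norm at most $\rho$. Except with probability $e^{-c\ell^2}$, each $\Gamma_k$ has at most $N_k=\ell^22^{k\alpha}$ nonzero entries in every row and column, and has spectral norm at most $2\ell s_k\sqrt{N_k}$.

If $\alpha\le1$, then $\|\Gamma_k\|_{(\alpha)}^\alpha\le N_k(2s_k)^\alpha\le C\ell^2\rho^\alpha$. If $\alpha>1$, interpolate between the $l_1\to l_1$ bound $2s_kN_k$ and the spectral bound to get
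$$\|\Gamma_k\|_{(\alpha)}\le2\ell s_kN_k^{1/\alpha}\le C\ell^{1+2/\alpha}\rho .$$
Summing over $k$ gives $\|\Gamma\|_{(\alpha)}^\alpha\le C\ell^6\rho^\alpha\le\delta^\alpha$ in both cases. The bound on $R$ follows from the Neumann series. ∎

#### 2.4.1 Parameter Learning

We now prove Theorem 1(a) and (b). The algorithm uses a constant number of independent groups of $n$ samples, which affects only the constants. We may assume that $\lambda=d^{1+\alpha/2}/n$ is below a small constant, since otherwise the bounds are trivial. Then $n$ is large and $d/n\le n^{-\alpha/4}$, so Lemma 4 applies with $\delta\le n^{-1/5}$.

**Estimating the mixing matrix.** A single extreme sample is not accurate enough for Lemma 2, because its other coordinates are themselves heavy-tailed. We correct this with a median, taken in the basis found by `Anchor`.

> **Algorithm 2** `Refine`
>
> 1. Let $k=\lceil40/\alpha\rceil$. Take $4k-1$ new batches and put $y_t=\hat A^{-1}x_t$.
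> 2. For each $j$ and each batch, find the $t$ that maximizes $|y_{jt}|$ and record the vector $y_t/y_{jt}$.
> 3. Let column $j$ of $M$ be the coordinatewise median of these $4k-1$ vectors. Return $\hat A_1=\hat AM$.

**Lemma 5.** *With probability at least $0.98$, after its columns are reordered, $\hat A_1=A(I+G_1)D_1$, where $D_1$ is diagonal and invertible and $\|G_1\|_F\le Cdn^{-1/\alpha}$.*

**Proof.** Condition on the event of Lemma 4. The matrix $D$ only rescales the columns of the output, so take $y_t=Rz_t$. Fix $j$ and one batch, and write
$$y_{jt}=R_{jj}z_{jt}+V_t,\qquad U_{it}=y_{it}-(R_{ij}/R_{jj})y_{jt}.$$
Both $V_t$ and $U_{it}$ are linear combinations of the $z_{lt}$ with $l\ne j$. By Lemma 4, their dispersions are at most $(2\delta)^\alpha$ and $C$, respectively. Also $R_{jj}\in[1/2,3/2]$.

Let $\zeta_1>\zeta_2$ be the two largest values of $|z_{jt}|$, and let $t^*$ attain $\zeta_1$. For $y\ge1$ we have $\Pr(\zeta_2<y)\le2\exp(-cny^{-\alpha})$, and for $y\le1$ we have $\Pr(\zeta_1<y)\le Cy^2e^{-cn}$. Therefore
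$$\mathbb E\zeta_1^{-\alpha}\le C/n,\qquad\mathbb E(1+\zeta_2)^{-1}\le Cn^{-1/\alpha}.$$
Given $\zeta_2=y$, the variable $\zeta_1$ has the law of $|z_{jt}|$ conditioned to exceed $y$. That law has density at most $C/(1+y)$. Hence $\Pr(\zeta_1-\zeta_2\le un^{1/\alpha})\le Cu$.

Call the batch *good for $j$* if $\max_t|V_t|\le(\zeta_1-\zeta_2)/8$. Comparing both sides with $\sqrt\delta\,n^{1/\alpha}$ shows that this fails with probability at most
$$C(\delta^{\alpha/2}+\delta^{1/2})\le Cn^{-\alpha/20}.$$
So, except with probability $Cdn^{-2}$, for every $j$ fewer than $k$ batches fail to be good.

In a good batch the algorithm selects $t^*$, and $|y_{jt^*}|\ge\zeta_1/4$. Coordinate $i$ of the recorded vector then differs from $R_{ij}/R_{jj}$ by at most $4|U_{it^*}|/\zeta_1$. Without conditioning on goodness, $U_{it^*}$ is stable and independent of $\zeta_1$, so
$$\Pr\big(|U_{it^*}|/\zeta_1>sn^{-1/\alpha}\big)\le Cs^{-\alpha}.$$

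Let $\Lambda_{ij}$ be the $k$-th largest of these ratios over the batches. Then $\Pr(\Lambda_{ij}>sn^{-1/\alpha})\le Cs^{-k\alpha}$, and so $\mathbb E\Lambda_{ij}^2\le Cn^{-2/\alpha}$. A median of $4k-1$ numbers errs by more than $s$ only if at least $2k$ of them do. Thus $\Delta_{ij}=M_{ij}-R_{ij}/R_{jj}$ satisfies $|\Delta_{ij}|\le4\Lambda_{ij}$ on the event above. By Markov's inequality, $\|\Delta\|_F\le Cdn^{-1/\alpha}$ with probability at least $0.99$.

Finally, column $j$ of $A(I+G)M$ is proportional to $A\big(e_j+R_{jj}(I+G)\Delta e_j\big)$. This proves the lemma. ∎

**Estimating the noise parameters.** Condition on the event of Lemma 5, and let $Y=\hat A_1^{-1}X$ for a new, unsymmetrized sample $X$. After relabeling the coordinates,
$$Y_j=a_j\big((I+F)\bar Z\big)_j+\nu_j,\qquad F_{jj}=0,\qquad\|F\|_F\le Cdn^{-1/\alpha},$$
for some numbers $a_j\ne0$ and $\nu_j$. Let $Q_j$ be the law of $a_j\bar Z_j+\nu_j$, and let $Q$ be the product of the $Q_j$. By Lemma 2,
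$$H^2(Y,Q)\le C\lambda,\qquad\mathrm{TV}(Y,Q)\le C\omega(\lambda).\tag{7}$$

Using $n$ samples, transform each $Y_j$ affinely so that its empirical lower and upper quartiles become 0 and 1. We keep the same notation. By Hoeffding's inequality and (7), with probability at least $0.99$ the distribution functions of every $Y_j$ and $Q_j$ at 0 and 1 are within $0.03$ of $1/4$ and $3/4$.

Both laws are $\alpha$-stable. The quantiles of $S_\alpha(\beta,1,0)$ are jointly continuous in $\beta$ and the level, and strictly increasing in the level. Both laws therefore have dispersion in $[c,C]$ and location in $[-C,C]$. In particular, $c\le|a_j|\le C$ and $Y$ satisfies (2).

It is tempting to fit each marginal of $Y$ directly. However, the dispersion of $Y_j$ exceeds that of $Q_j$ by the relative amount $\sum_l|F_{jl}|^\alpha$, which can have order $d/n$. For $\alpha<1$, these biases can together exceed the error we are allowed. We remove them by discarding samples in which the *other* coordinates are large.

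Choose a constant $K$ such that $\|Y\|$ and $\|Z\|$ each exceed $KT$ with probability at most $1/4$. For coordinate $j$, accept a sample with probability $\chi_j^2$, where
$$\chi_j=\min\Big\{1,\Big(2-\frac{\|Y^{-j}\|}{KT}\Big)_+\Big\}.$$
The acceptance probability is at least $3/4$. Let $P_j$ be the law of $Y_j$ given acceptance.

**Lemma 6.** $\sum_jH^2(P_j,Q_j)\le C(\lambda^{2/\alpha}+\lambda/d)$.

**Proof.** Regard $Y$ as an affine function of $Z$. Let $\chi_j^\circ$ be the value of $\chi_j$ when $Z_j$ is replaced by 0. Then $|\chi_j-\chi_j^\circ|\le\min(1,C\|Fe_j\||Z_j|/T)$, so (2) gives
$$\mathbb E(\chi_j-\chi_j^\circ)^2\le C\|Fe_j\|^\alpha/d .$$
In particular, $\mathbb E(\chi_j^\circ)^2\ge c$. Reweight the law of $Z$ by $\chi_j^2$ and by $(\chi_j^\circ)^2$, and normalize. The two resulting laws are within squared Hellinger distance $C\|Fe_j\|^\alpha/d$. By Hölder's inequality, these bounds sum to at most $C\lambda/d$. We may therefore use $\chi_j^\circ$ in place of $\chi_j$.

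Under this second law, $Z_j$ keeps its distribution and is independent of $Z^{-j}$. Hence $Y_j$ is the sum of a variable with law $Q_j$ and the independent shift $a_j(F\bar Z)_j$.

By the choice of $K$, there is a point at which both $\|Y\|$ and $\|Z\|$ are at most $KT$. So the value of $Y$ at $Z=0$ has norm at most $CT$. The principal submatrices of $I+F$ have bounded inverses, and it follows that $\chi_j^\circ>0$ implies $\|Z^{-j}\|\le C_2T$, for a constant $C_2\ge1$. On this event $(F\bar Z)_j=(Fh)_j$, where $h_l=\tau_{C_2T}(Z_l)-m_l$.

By convexity and Lemma 1, the remaining squared distances sum to at most $C\,\mathbb E\|Fh\|^2$. Now $\operatorname{Var}h_l\le CT^{2-\alpha}$ and $\|\mathbb Eh\|^2\le CdT^{2-2\alpha}=CT^{2-\alpha}$. Therefore
$$\mathbb E\|Fh\|^2\le C\|F\|_F^2T^{2-\alpha}\le C\lambda^{2/\alpha}.\qquad∎$$

What remains is a univariate problem, treated in Appendix A.

**Lemma 7.** *Let $\mathcal Q$ consist of the $\alpha$-stable laws with $\gamma\in[c,C]$, $|\mu|\le C$ and $|\beta|\le b$. Given $n$ independent samples from any law $P'$ on $\mathbb R$, one can compute in polynomial time a law $\hat Q\in\mathcal Q$ such that*
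$$\mathbb EH^2(\hat Q,Q')\le C\big(H^2(P',Q')+L_n/n\big)\qquad\text{for every }Q'\in\mathcal Q .$$
*Here $L_n=1$ if $b<1$, and $L_n=\log n$ if $b=1$.*

**Proof of Theorem 1(a) and (b).** Draw $2n$ new samples. Except with probability $de^{-cn}$, at least $n$ are accepted for each $j$. Apply Lemma 7 to the first $n$ accepted values to obtain $\hat Q_j$. By Lemma 6, Markov's inequality and $\lambda/d\le d/n$, the product $\hat Q$ of the $\hat Q_j$ satisfies
$$H^2(\hat Q,Q)\le C(\lambda^{2/\alpha}+dL_n/n)$$
with probability at least $0.98$. Return the image of $\hat Q$ under the known affine map from $Y$ to $X$. Both distances are invariant under this map. The triangle inequality, (7) and $\lambda^{1/\alpha}\le\omega(\lambda)$ give the stated bounds. ∎

#### 2.4.2 Structure Learning

We now assume only that $n\ge d\ell^{22}$. Put $\eta=(\ell^{18}/n)^{1/\alpha}$, so that $\delta=d^{1/\alpha}\eta$.

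Say that a list of $d$ row vectors *has error $F$* if, after reordering and nonzero rescaling, they are the rows of $(I+F)W$, where $F_{ii}=0$ and all $|F_{il}|<1$. Such an $F$ is unique when it exists. A procedure that returns such a list is *equivariant* if multiplying the data by $M$ multiplies each row on the right by $M^{-1}$. For these procedures, a bound on the total error gives a bound on each entry.

**Lemma 8.** *Let $q\in\{\alpha,2\}$. Suppose that an equivariant procedure, run on symmetrized data, has with probability at least $0.99$ an error $F$ with $\sum_{i,l}|F_{il}|^q\le Cd^2\eta^q$. Then for every fixed $i$ and $v\in\mathbb R^d$, with probability at least $0.98$, the error exists and*
$$|(Fv)_i|\le C'\eta\|v\|_q .$$

**Proof.** Set $F=0$ outside the stated event. A signed permutation $\Pi$ of the noise coordinates preserves the law of the data. By equivariance, it replaces $F$ by $\Pi F\Pi^{-1}$. Using permutations, we get $\mathbb E|F_{il}|^q\le2C\eta^q$. Using signs and Jensen's inequality, we get
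$$\mathbb E|(Fv)_i|^q\le\mathbb E\Big(\sum_lF_{il}^2v_l^2\Big)^{q/2}\le\sum_l|v_l|^q\,\mathbb E|F_{il}|^q\le2C\eta^q\|v\|_q^q .$$
Markov's inequality finishes the proof. ∎

To combine independent runs we must match their rows. Take a reference output $(\Sigma,\hat A)$ of `Anchor`, with columns $\hat a_l$. For a row $u$ and a column $x$, define
$$\varrho(u,x)=\frac{|ux|}{\sqrt{(u\Sigma u^T)(x^T\Sigma^{-1}x)}}.$$
By Lemma 3, this is within constant factors of $|ux|/(\|uA\|\|Wx\|)$.

Suppose a list has error $F$, and the rows of $F$ have length at most $C\delta$. If $u$ estimates row $i$ of $W$, then $\varrho(u,\hat a_i)\ge c$, while $\varrho(u,\hat a_l)\le C\delta$ for $l\ne i$. Assigning each row to the column that maximizes $\varrho$ thus labels all such lists consistently.

> **Algorithm 3** `Structure`
>
> Let $J$ be an odd integer between $\ell^2$ and $\ell^2+2$. Every call of `Anchor` uses a new batch.
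>
> 1. Compute a reference $(\Sigma,\hat A)$. Run `Anchor` $J$ more times and invert each output. Label the rows of each inverse as $u_1,\dots,u_d$, scaled so that $u_i\hat a_i=1$. Define $u_i^*$ by letting $u_i^*\hat a_l$ be the median of the $J$ values of $u_i\hat a_l$, for every $l$.
> 2. Perform Step 1 independently $J$ times, and label the resulting lists using one new reference.
> 3. Declare entry $(i,j)$ nonzero if the median of the $J$ values of $\varrho(u_i^*,e_j)$ exceeds $\kappa/\ell$.
> 4. Permute the rows of this pattern so that its diagonal is nonzero. Return the graph given by the off-diagonal entries.

**Proof of the upper bound in Theorem 2.** Take $n\ge(d+\kappa^{-\alpha})\ell^{22}$, so that $\eta\le\kappa/\ell^2$. The algorithm uses $O(n\ell^4)$ samples. All its calls of `Anchor` satisfy Lemmas 3 and 4, except with probability $C\ell^4n^{-3}$.

In Step 1, condition on the reference $\hat A=A(I+G)D$. We may take $D=I$, since $D$ only rescales the output rows. Put $v_l=(I+G)e_l$, so that $\|v_l\|_\alpha\le C$.

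By Lemma 4, each of the $J$ inverses has an error $F$ whose rows have length at most $C\delta$, and $\sum|F_{il}|^\alpha\le Cd\delta^\alpha=Cd^2\eta^\alpha$. Lemma 8 with $q=\alpha$ shows that, with probability at least $0.95$,
$$u_i\hat a_l=\frac{(I+G)_{il}+(Fv_l)_i}{1+(Fv_i)_i}=(I+G)_{il}+O(\eta).$$
By Hoeffding's inequality, all the medians obey this bound except with probability $d^2e^{-c\ell^2}$. The $u_i^*$ are then the rows of $(I+\Delta R)W$, where $\max|\Delta_{il}|\le C\eta$. So Step 1 is an equivariant procedure whose error has rows of length at most $C\sqrt d\,\eta\le C\delta$.

Apply Lemma 8 to this procedure, with $q=2$ and $v=We_j$. With probability at least $0.95$, the value $\varrho(u_i^*,e_j)$ is within constant factors of
$$\Big|\frac{W_{ij}}{\|We_j\|}+O(\eta)\Big|.$$
It is therefore at most $C\kappa/\ell^2$ if $W_{ij}=0$, and at least $c\kappa$ otherwise. By Hoeffding's inequality again, Step 3 finds the support of $W$ up to row order.

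The matrix $W$ is triangular in a causal order, so exactly one row order makes its diagonal nonzero, as observed by Shimizu et al. (2006). Bipartite matching finds it. ∎

**Acyclic output.** Suppose a causal order is given, or has been found by Algorithm 3. We can then make the output in Theorem 1 an $\alpha$-SG model.

Number the variables in that order. Then $A$ is lower triangular, and $E_j=\mathrm{span}(e_j,\dots,e_d)$ is also the span of columns $j,\dots,d$ of $A$. In the distance used by `Anchor`, the column of $\hat A$ belonging to $Z_j$ is within $C\delta$ of $E_j$ and at least $c$ from $E_{j+1}$. This identifies the column order in Lemma 5.

Factor $I+G_1=(I+L)(I+U)$, with $L$ strictly lower triangular and $U$ upper triangular. The number $x=\|L+U\|_F$ satisfies $x\le\|G_1\|_F+x^2$. By continuity along $tG_1$, $0\le t\le1$, we get $x\le2\|G_1\|_F$. The lower factor in the LU decomposition of $\hat A_1$ is $A(I+L)$, up to column scaling, so it also satisfies Lemma 5. Using it in place of $\hat A_1$ gives an $\alpha$-SG model with the same guarantees.

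## 3. Lower Bounds

In this section all noise variables have zero skew and unit dispersion.

### 3.1 Estimating the Distribution

**Lemma 9.** *Let $Z$ have independent $S_\alpha(0,1,0)$ coordinates, in any dimension. Then $H^2(Z+s,Z)\ge c$ whenever $\|s\|\ge1$. Moreover, $\mathrm{TV}(Z+s,Z)\ge c\min(1,\|s\|)$ for every $s$.*

**Proof.** In one coordinate,
$$H(Z_i+s_i,Z_i)\ge\mathrm{TV}(Z_i+s_i,Z_i)\ge\Pr(|Z_i|<|s_i|/2)\ge c\min(1,|s_i|).$$
The first claim follows because $1-H^2/2$ is multiplicative over products. The function $s\mapsto\mathrm{TV}(Z+s,Z)$ is subadditive. Applying the first claim to $\lceil1/\|s\|\rceil s$ gives the second. ∎

We use Assouad's lemma in the following form (Tsybakov, 2009). Let laws $P_\sigma$ be indexed by $\sigma\in\{\pm1\}^N$. Suppose that changing one sign changes the law of the whole sample by at most $0.1$ in total variation. Then every estimator of $\sigma$ makes at least $0.45N$ errors in expectation, for some $\sigma$. In particular, it makes at least $N/10$ errors with probability above $1/3$.

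An estimator $\hat P$ gives an estimator of $\sigma$ by taking the nearest $P_\sigma$. It therefore suffices to bound from below the distance between $P_\sigma$ and $P_{\sigma'}$ when the indices differ in at least $N/10$ places.

**Proof of Theorem 1(c).** Let $k=\lfloor d/2\rfloor$ and $w=(c_1/n)^{1/\alpha}$, with $c_1$ small. For $\sigma\in\{\pm1\}^{k\times k}$, define $P_\sigma$ by
$$X_j=Z_j,\qquad X_{k+i}=Z_{k+i}+w\sum_{j\le k}\sigma_{ij}X_j\qquad(1\le i,j\le k),$$
adding an isolated node if $d$ is odd.

Changing $\sigma_{ij}$ shifts the conditional law of one coordinate by $\pm2wZ_j$. By Lemma 1 and (2), the squared Hellinger distance for one sample is at most $\mathbb E\min(2,Cw^2Z_j^2)\le Cc_1/n$. So Assouad's lemma applies.

Suppose $\sigma$ and $\sigma'$ differ in at least $k^2/10$ places. Put $B=w(\sigma-\sigma')$ and $V=\sum_{j\le k}Z_jBe_j$. At least $k/20$ columns of $B$ have at least $k/20$ nonzero entries, and hence have length at least $cw\sqrt k$. Lévy's inequality for sums of independent symmetric vectors gives
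$$\Pr(\|V\|>u)\ge\tfrac12\Pr\big(\max_j\|Z_jBe_j\|>u\big)\ge c\min\big(1,k(w\sqrt k)^\alpha u^{-\alpha}\big)\ge c\min(1,\lambda u^{-\alpha}).$$

The first $k$ coordinates have the same law in both models. Given these coordinates, the two conditional laws differ by the shift $V$. By Lemma 9,
$$H^2(P_\sigma,P_{\sigma'})\ge c\Pr(\|V\|>1)\ge c\min(1,\lambda),$$
$$\mathrm{TV}(P_\sigma,P_{\sigma'})\ge c\int_0^1\Pr(\|V\|>u)\,du\ge c\,\omega(\lambda).$$

For the term $\sqrt{d/n}$, take the empty graph with locations $\mu_j=c\sigma_j/\sqrt n$, where $\sigma\in\{\pm1\}^d$. Lemma 1 verifies the hypothesis of Assouad's lemma, and Lemma 9 gives the separation $c\min(1,\sqrt{d/n})$. The larger of the two lower bounds is at least half their sum. ∎

### 3.2 Inferring the Structure

**Proof of the lower bound in Theorem 2.** The empty graph and a graph with one edge of weight $2\kappa$ both have strength at least $\kappa$. As above, their squared Hellinger distance is at most $C\kappa^\alpha$. Distinguishing them requires $c\kappa^{-\alpha}$ samples.

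Next, for each $E\subseteq\{1,\dots,d-1\}$, let $X_j=Z_j$ for $j<d$ and $X_d=Z_d+\sum_{j\in E}X_j$. These $2^{d-1}$ models have different graphs and strength at least $1/\sqrt2$. Compare each with the law in which $X_d$ is an independent standard Cauchy variable. The stable density is bounded and $X_d$ has dispersion at most $d$, so the Kullback–Leibler divergence is at most
$$C+2\,\mathbb E\log(1+|X_d|)\le C\log d .$$
Thus $n$ samples carry information at most $Cn\log d$ about a uniformly chosen $E$. Fano's inequality gives $n\ge cd/\log d$ for large $d$. For bounded $d$, this follows from the first bound. ∎

## 4. Discussion

We have found the optimal rates for learning $\alpha$-SG models and shown that they are attained in polynomial time. The exponent of the dimension is $1+\alpha/2$. It falls from the Gaussian value 2 towards 1 as the tails become heavier. For the graph, the dependence on the weakest coefficient is $\kappa^{-\alpha}$, and a nearly linear number of further samples pays for arbitrary density and conditioning.

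The proofs also assign different roles to different parts of the data. The largest observations determine the coefficients of the network. The noise parameters of a node are then estimated from observations in which the other noise variables are moderate.

The results have limits. Theorem 1 takes $\alpha$ as known. We have not optimized the constants or the powers of $\log n$, and the algorithms would need tuning for practical sample sizes. The rates use the far tails, so they do not apply as stated to clipped or contaminated measurements. We do not know whether the logarithm in Theorem 1(b) is necessary. Nor do we know whether an acyclic output can be found efficiently when the coefficients are too weak to reveal a causal order.

## References

J. Anderson, N. Goyal, A. Nandi, and L. Rademacher. Heavy-tailed independent component analysis. In *Proceedings of FOCS*, 2015.

A. Auddy and M. Yuan. Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156, 2023.

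Y. Baraud. Estimator selection with respect to Hellinger-type risks. *Probability Theory and Related Fields*, 151, 2011.

L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 42, 2006.

F. Brück, S. Engelke, and S. Volgushev. Graph structure learning for stable processes. arXiv:2601.06264, 2026.

R. A. Davis, K. Knight, and J. Liu. M-estimation for autoregressions with infinite variance. *Stochastic Processes and their Applications*, 40, 1992.

L. Devroye, A. Mehrabian, and T. Reddad. The minimax learning rates of normal and Ising undirected graphical models. *Electronic Journal of Statistics*, 14, 2020.

J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. *Journal of Computer and System Sciences*, 68, 2004.

S. Engelke, J. Ivanovs, and J. D. Thøstesen. Lévy graphical models. arXiv:2410.19952, 2024.

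G. Glaeser. Racine carrée d'une fonction différentiable. *Annales de l'Institut Fourier*, 13, 1963.

N. Gnecco, N. Meinshausen, J. Peters, and S. Engelke. Causal discovery in heavy-tailed models. *Annals of Statistics*, 49, 2021.

P. Kidmose. *Blind Separation of Heavy Tail Signals*. PhD thesis, Technical University of Denmark, 2001.

E. E. Kuruoglu. Density parameter estimation of skewed $\alpha$-stable distributions. *IEEE Transactions on Signal Processing*, 49, 2001.

N. Misra and E. E. Kuruoglu. Stable graphical models. arXiv:1404.4351, 2014.

S. Oh, S. Han, and G. Park. Optimal estimation of linear non-Gaussian structure equation models. In *Proceedings of AISTATS*, 2025.

V. Routh. Rate-based causal discovery for heavy-tailed models. arXiv:2610.15051, 2026.

S. Shimizu, P. O. Hoyer, A. Hyvärinen, and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *Journal of Machine Learning Research*, 7, 2006.

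J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

V. M. Zolotarev. *One-Dimensional Stable Distributions*. American Mathematical Society, 1986.

## Appendix A

Both proofs use a standard Fourier estimate. Suppose $g$ is smooth away from 0, and that $g$ and its derivatives decay rapidly at infinity. Suppose also that $|g^{(r)}(q)|\le C_r|q|^{s-r}$ near 0 for all $r\ge0$, where $s>0$. Then the Fourier transform of $g$ is $O((1+|x|)^{-1-s})$. This follows by cutting off smoothly at $|q|=1/|x|$ and integrating by parts in the outer region. Below we put $a=3\alpha/4$. Taking $a<\alpha$ absorbs the logarithm that appears when $\alpha=1$.

**Proof of Lemma 1.** Apply the estimate to $q^k(\phi(q)-e^{-q^2})$ with $s=k+a$. Uniformly in $\beta$, this gives
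$$|f^{(k)}(x)|\le C(1+|x|)^{-1-k-a},\qquad k=0,1,2.$$

We now use the argument of Glaeser (1963). Let $w=(1+|x|)/2$. For $|h|\le w$,
$$0\le f(x+h)\le f(x)+hf'(x)+Ch^2w^{-3-a}.$$
If $f(x)>0$, choose $|h|=c\sqrt{f(x)w^{3+a}}\le w$, with sign opposite to that of $f'(x)$. This gives
$$f'(x)^2\le Cf(x)w^{-3-a}.$$
The same inequality holds where $f(x)=0$, since $f'(x)=0$ there. Hence $\sqrt f$ is Lipschitz and $\int(1+x^2)f'^2/f\le C$. Finally, $H(\zeta+s,\zeta)\le|s|\,\|(\sqrt f)'\|_2$. ∎

**Proof of Lemma 7.** Parametrize $\mathcal Q$ by $\theta=(\gamma,\gamma\beta,\mu)$, which ranges over a compact convex set. The Fourier estimate, together with the bound on $f'$ for the location parameter, gives $\|\nabla_\theta f_\theta(x)\|\le C(1+|x|)^{-1-a}$.

*The case $b<1$.* Each $f_\theta$ is the convolution of a symmetric stable density, of dispersion $(1-|\beta|)\gamma\ge c$, with a law from a tight family. Therefore $f_\theta(x)\ge c(1+|x|)^{-1-\alpha}$. Since $2a>\alpha$, the Fisher information is bounded, and so $H(f_\theta,f_{\theta'})\le C\|\theta-\theta'\|$.

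For a small constant $q_0>0$, the numbers $\log\phi_\theta(q_0)$ and $\log\phi_\theta(2q_0)$ have modulus at most $1/2$. Together they form an injective linear function of $\theta$. Hence $\theta\mapsto(\phi_\theta(q_0),\phi_\theta(2q_0))$ is bi-Lipschitz.

Choose $\hat\theta$ from a $1/n$-net so that this pair is closest to the empirical characteristic function at $q_0$ and $2q_0$. The empirical values differ from those of $Q'$ by at most $C(H^2(P',Q')+1/n)$ in mean square. The claim follows.

*The case $b=1$.* The gradient bound gives $\mathrm{TV}(f_\theta,f_{\theta'})\le C\|\theta-\theta'\|$. So $\mathcal Q$ has a $1/n$-net in total variation with $O(n^3)$ members. The densities are uniformly Lipschitz and satisfy (2). Each member of the net is therefore within $1/n$ of a histogram with polynomially many cells, which can be computed by numerical Fourier inversion.

We use the following theorem on selection by pairwise robust tests (Birgé, 2006; Baraud, 2011). Given $N$ densities $q_1,\dots,q_N$ and $n$ independent samples from any law $P'$, the tests select a density $\hat q$ with
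$$\mathbb EH^2(\hat q,P')\le C\Big(\min_kH^2(q_k,P')+\frac{1+\log N}{n}\Big).$$
Apply it to the histograms, for which the $O(N^2)$ tests take polynomial time. Return the stable law that corresponds to the selected histogram. The triangle inequality gives the claim with $L_n=\log n$. ∎
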